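\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}

\newtheorem*{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\lvert #1\rvert_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\opt}{\mathrm{opt}}

\title{The quantum query complexity of Second-Order Cone Programming\\ and of optimization over symmetric cones}
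\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the quantum query complexity of low-precision conic programming over every symmetric cone, in the block-encoding model used by quantum interior-point methods. If the irreducible factors of the cone have Jordan ranks $\rho_1,\dots,\rho_r$, the complexity is governed by $R=\sum_i\rho_i^2$. We give an algorithm that makes $\tO(R\zeta/\delta^3)$ queries, where $\zeta$ is the normalization of the block encoding and $\delta$ is the Euclidean precision. The bound has no further dependence on the number of variables or constraints. Conversely, for every $\eta>0$ there is a constant $\delta$ at which $\zeta R^{1-\eta}$ queries are necessary for every symmetric cone with $R$ large, even to decide feasibility.

For a second-order cone program (SOCP) with $r$ cones of arbitrary dimensions, the complexity at inverse polylogarithmic precision is $\widetilde\Theta(r\zeta)$. With few cones this is an exponential query speedup over classical algorithms. For linear and semidefinite programs, $R$ is proportional to the number of variables. There, almost the full cost of tomography must be paid even when the output is a single bit.
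\end{abstract}

\section{Introduction}
Linear, second-order cone and semidefinite programs (LP, SOCP and SDP) are the main examples of optimization over symmetric cones. Classical algorithms solve them through a sequence of linear systems. A quantum computer can solve a well-conditioned linear system in time polylogarithmic in its dimension, if the answer may be a quantum state \cite{HHL}. It is natural to ask how much of this speedup carries over to conic optimization.

Quantum interior-point methods (IPM) \cite{KP} retain only a small part of it, because they read out each Newton direction by tomography. For an SOCP with $n$ variables and $r$ cones, Kerenidis, Prakash and Szil\'agyi \cite{KPS} obtain a running time of $n\sqrt r\,\zeta$ times factors that depend on conditioning and precision. Their bound contains two measures of size, the dimension $n$ and the number of cones $r$. They also observe that the least-squares support vector machine (SVM) is an SOCP with $O(1)$ cones, whereas the soft-margin SVM needs one cone per training example. The least-squares SVM has a quantum algorithm that avoids tomography altogether \cite{RML}.

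This leads to two questions. Can the factor $n$ be removed for every SOCP? More generally, for which cones is the cost of tomography inherent in the problem? We answer both in terms of the Jordan algebra of the cone.

\subsection{Our results and techniques}
Write a symmetric cone $\K$ as a product of irreducible cones of Jordan ranks $\rho_1,\dots,\rho_r$, and let
\[
R=R(\K)=\rho_1^2+\dots+\rho_r^2 .
\]
We prove that programs over $\K$ can be solved with $\tO(R\zeta/\delta^3)$ queries (Theorem~\ref{thm:upper}). We also prove that, for each $\K$, the exponent of $R$ and the linear dependence on $\zeta$ are optimal (Theorem~\ref{thm:lower}). The main special cases are below. The two polylogarithmic lower bounds hold at inverse polylogarithmic precision, and the SDP bound holds at a constant precision depending on $\eta$.
\begin{center}
\begin{tabular}{lll}
\toprule
Problem & Upper bound & Lower bound\\
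\midrule
SOCP with $r$ cones of any dimensions & $\tO(r\zeta/\delta^3)$ & $\zeta r/\polylog r$\\
LP with $n$ variables & $\tO(n\zeta/\delta^3)$ & $\zeta n/\polylog n$\\
SDP with a $k\times k$ variable & $\tO(k^2\zeta/\delta^3)$ & $\zeta k^{2-\eta}$\\
\bottomrule
\end{tabular}
\end{center}
Every irreducible symmetric cone other than a Lorentz cone has dimension $\Theta(\rho^2)$. High-dimensional Lorentz cones are therefore the only source of a polynomial saving over tomography. With a single Lorentz cone the saving is exponential, and classical algorithms need $n^{1-\eta}$ queries (Theorem~\ref{thm:classical}).

The algorithm is a Douglas--Rachford iteration. Projection onto a Lorentz cone rescales the vector part of its argument by a factor that depends on only two numbers. Once $O(R)$ numbers have been measured, an iteration thus becomes a known affine map. We store these maps classically. The whole history of the iteration then solves one linear system, from which we can prepare the current iterate without learning its coordinates.

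The lower bounds are the main technical contribution. The usual hard functions, such as parity, cannot be encoded directly, because an error of constant Euclidean norm can change a constant fraction of the coordinates. We instead hide one bit under several layers of random encoding. Each layer can be undone by a well-scaled conic system. On the other hand, averaging over the layers repeatedly lowers the degree of any bounded polynomial, until only a constant is left.

For LP, a layer writes each bit as a product of four bits and then applies random sine features. The SDP bound needs a different argument, since a $k\times k$ semidefinite cone holds only $k$ independent nonnegative variables. There, a layer writes a matrix as a product with many random unitary factors. We show that a bounded polynomial in the factors has very little weight on most representations of the unitary group, viewed as a function of the product. In high degree the remaining representations span so few dimensions that a random rotation makes them useless.

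Our results concern Euclidean scaling and error, the norm in which \cite{KPS} measures infeasibility. We do not determine the optimal power of $1/\delta$.

\subsection{Related work}
The quantum IPMs of \cite{KP,KPS} have been developed further in \cite{ANTZ,DCS,QSOCO}. Methods that reconstruct the Newton direction pay at least linearly in its dimension, which is optimal for tomography \cite{ACGN}. That lower bound concerns an output of $n$ numbers and does not apply to the optimal value.

The closest algorithm to ours is the multiplicative-weights SOCP solver of Franco Garrido, Dalzell and McArdle \cite{GDM}. It makes $\tO(\sqrt r\gamma^5+\sqrt m\gamma^4)$ queries for $m$ constraints and a scaled inverse precision $\gamma$. It already uses the observation that a Lorentz block consists of a pure state and two numbers. Like the SDP solvers \cite{BS,AGGW}, it bounds traces and measures error one constraint at a time. These parameters can differ from Euclidean ones by powers of the dimension, so the bounds are incomparable with ours and do not contradict Theorem~\ref{thm:lower}. The linear lower bounds for LP in \cite{AGGW} use instances whose scaled precision is inverse polynomial.

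We borrow several ideas. Douglas--Rachford splitting \cite{LM} is a standard approach to conic programs \cite{SCS}. Solving a linear system by projecting onto the kernel of an augmented matrix follows Dalzell \cite{Dal}. The lower bounds use the polynomial method \cite{BBCMW}, and their recursion is in the spirit of Bun and Thaler's hardness amplification \cite{BT}. The encodings use randomized group products \cite{Kil} and random Fourier features \cite{RR}. The argument in Section~\ref{sec:product} is a simple form of the direct product technique of \cite{She}. Theorem~\ref{thm:classical} combines the clock construction of \cite{HHL} with the Forrelation bound of \cite{BSi}.

\section{Preliminaries}
\subsection{Conic programming}
For a closed convex cone $\K\subseteq\R^n$ and a matrix $A\in\R^{m\times n}$ we consider
\begin{equation}\label{eq:program}
\opt=\min\{c^\top x:\ Ax=b,\ x\in\K,\ \norm{x}\le1\},
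\qquad
M=\begin{bmatrix}A&-b\\ c^\top&0\end{bmatrix},\quad \norm{M}\le 1 .
\end{equation}
Any conic program with a known bound on the norm of an optimal solution can be scaled to this form. We set $\opt=+\infty$ if the program is infeasible. A \emph{$\delta$-solution} is a point $x\in\K$ with
\[
\norm{x}\le1,\qquad \norm{Ax-b}\le\delta,\qquad c^\top x\le\opt+\delta .
\]
An algorithm \emph{solves} \eqref{eq:program} to precision $\delta$ if, with probability at least $2/3$, it either correctly reports infeasibility or outputs $c^\top x\pm\delta$ for some $\delta$-solution $x$. We make no assumption on condition numbers or on the dual. If the constraint $Ax=b$ has a Lagrange multiplier $y^*$, every $\delta$-solution also satisfies $c^\top x\ge\opt-\delta\norm{y^*}$.

\subsection{Euclidean Jordan algebras}\label{sec:jordan}
Symmetric cones are the cones of squares of Euclidean Jordan algebras. Each is self-dual and is an orthogonal product of irreducible cones of the following types \cite{FK}:
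\begin{enumerate}
\item the half-line $\R_+$, of rank $1$;
\item the Lorentz cone $\{(x_0;\tilde x):\norm{\tilde x}\le x_0\}$ of any dimension at least $3$, of rank $2$;
\item the positive semidefinite (PSD) $\rho\times\rho$ matrices over the reals, complex numbers or quaternions with $\rho\ge3$, or over the octonions with $\rho=3$. These have rank $\rho$ and dimension at most $3\rho^2$.
\end{enumerate}
An SOCP with $r$ cones has $r\le R\le4r$.

We write $\Pi_{\CC}$ for Euclidean projection onto a closed convex set $\CC$. Both $\Pi_\CC$ and $2\Pi_\CC-I$ are nonexpansive. Projection onto a symmetric cone replaces negative eigenvalues by zero. For a Lorentz cone it has the form $(x_0;\tilde x)\mapsto(x_0';\theta\tilde x)$, where $x_0'$ and $\theta\in[0,1]$ depend only on $x_0$ and $\norm{\tilde x}$. To project onto the intersection of $\K$ with the unit ball, one projects onto $\K$ and then onto the ball.

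We say that $\K$ \emph{contains} a symmetric cone $\K'$ if some linear isometry $\iota$ maps $\K'$ into $\K$. Self-duality then gives $\iota^\top\K=\K'$. Replacing $A$ by $A\iota^\top$ therefore turns a feasibility problem over $\K'$ into an equivalent one over $\K$, with the same residuals. An irreducible cone of rank $\rho$ contains the real PSD cone of order $\rho$. That cone in turn contains every product of real PSD cones of total order at most $\rho$, in particular $\R_+^\rho$. A complex PSD factor of order $k$ fits in a real one of order $2k$.

\subsection{Quantum linear algebra}
A \emph{block encoding} of a matrix $B$ with normalization $\alpha$ is a unitary whose top left block is $B/\alpha$. Vectors are treated as matrices with one column. Our input is a block encoding of $M$ with normalization $\zeta\ge1$. A \emph{query} is a call to this unitary or its inverse, possibly controlled. The QRAM data structures of \cite{KPS} provide such access, and so does entry access to a sparse matrix. The notation $\tO$ hides factors polylogarithmic in $R$, $\zeta$ and $1/\delta$.

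Block encodings can be multiplied and combined linearly. We also use the following results.

\begin{fact}[Singular value transformation \cite{GSLW}]\label{fact:qsvt}
Let $\epsilon>0$.
\begin{enumerate}
\item Suppose $B$ has a block encoding with normalization $\alpha$, and its nonzero singular values are at least $\sigma$. Then the projector onto $\ker B$ can be block-encoded with normalization $1$ and error $\epsilon$ using $O((\alpha/\sigma)\log(1/\epsilon))$ calls.
\item Suppose a vector $u$ with $\norm u\le s\le1$ has a block encoding with normalization $1$. Then $u/(2s)$ can be block-encoded with normalization $1$ and error $\epsilon$ using $O(s^{-1}\log(1/(s\epsilon)))$ calls.
\end{enumerate}
\end{fact}

\begin{fact}[Multidimensional amplitude estimation \cite{vA}]\label{fact:mae}
Given a unitary preparing $\sum_{i=1}^N\sqrt{p_i}\,|i\rangle|\psi_i\rangle$, one can estimate all $p_i$ to additive error $\epsilon$, with failure probability $\beta$, using $\epsilon^{-1}\polylog(N/(\epsilon\beta))$ calls.
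\end{fact}

We take all block-encoding errors and failure probabilities to be sufficiently small inverse polynomials in $R\zeta/\delta$. This costs only logarithmic factors, and we do not mention them again.

\subsection{Harmonic analysis and concentration}\label{sec:harmonic}
The SDP lower bound uses three groups of standard facts.

\emph{Spherical harmonics} \cite{AH}. Equip the unit sphere of $\R^N$, $N\ge3$, with the uniform probability measure. Polynomials of degree at most $T$ restrict to $\bigoplus_{j\le T}\HH_j$, where the space $\HH_j$ of complex-valued harmonics of degree $j$ is irreducible under $O(N)$. Its reproducing kernel is $(\dim\HH_j)\,G_j(\ip{x}{x'})$. Here
\begin{equation}\label{eq:laplace}
G_j(t)=\E\big(t+i\sqrt{1-t^2}\,\omega\big)^j ,
\end{equation}
and $\omega$ is one coordinate of a uniform unit vector in $\R^{N-1}$.

\emph{Representations of $U(k)$} \cite{GW}. The irreducible representations are indexed by highest weights $\lambda_1\ge\dots\ge\lambda_k$ in $\mathbb Z^k$, and we write $d_\lambda$ for their dimensions. If the partitions $\lambda^+$ and $\lambda^-$ list the positive and negative parts of $\lambda$, then $d_\lambda\le d_{\lambda^+}d_{\lambda^-}$. For a partition, the dimension is the number of semistandard tableaux with entries in $[k]$. It is therefore at most $\prod\binom kh$, where $h$ runs over the column heights.

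\emph{Concentration} \cite{Mec,Ver}. A $1$-Lipschitz function on the unit sphere of $\R^N$ deviates from its median by $O(\sqrt{j/N})$ in $L^j$. A function on $U(k)$ that is $1$-Lipschitz in the Frobenius norm deviates from its mean by $O(\sqrt{j/k})$ in $L^j$. A uniformly random complex $k\times k$ matrix of Frobenius norm $\sqrt k$ has operator norm at most $3$, except with probability $e^{-\Omega(k)}$.

\section{A quantum conic solver without tomography}
The algorithm tests whether $\opt\le v$ for a threshold $v\in[-1,1]$. In $\R^n\times\R\times\R^m\times\R$ define
\[
\CC=\{x\in\K:\norm x\le1\}\times\{1\}\times\{0\}\times[-1,v],
\qquad
\VV=\ker\begin{bmatrix}M&-I\end{bmatrix}.
\]
Then $\opt\le v$ if and only if $\CC\cap\VV\neq\emptyset$. All points of $\CC$ have norm at most $\sqrt3$.

We call the vector part of each Lorentz factor a \emph{long block}, and we also count the factor $\R^m$ as a long block. All other coordinates are \emph{short}. The \emph{summary} of a vector $w$ lists its short coordinates and the norms of its long blocks. It has $O(R)$ entries and the same norm as $w$. By Section~\ref{sec:jordan},
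\begin{equation}\label{eq:affine}
\Pi_\CC(w)=Dw+h,
\end{equation}
where $D$ and $h$ can be computed from the summary alone. The matrix $D$ is zero on short coordinates and is a scalar in $[0,1]$ on each long block. The vector $h$ is supported on short coordinates and has norm at most $\sqrt3$.

\begin{algorithm}[h]
\caption{Testing whether $\opt\le v$}\label{alg:main}
\textbf{Require:} a block encoding of $M$, a precision $\delta\in(0,1)$, a threshold $v$.
\begin{enumerate}
\item Set $T=\lceil26/\delta\rceil$ and $w_0=0$.
\item For $t=0,\dots,T$:
\begin{enumerate}
\item Build a circuit for $w_t$ from the stored pairs $(D_s,h_s)$, $s<t$. Use it to estimate the summary of $w_t$ to Euclidean error $1/T$.
\item If the estimate has norm greater than $6$, reject.
\item Compute $(D_t,h_t)$ from the estimate as in \eqref{eq:affine}, and store it. This defines
\[p_t=D_tw_t+h_t,\qquad w_{t+1}=w_t+\Pi_\VV(2p_t-w_t)-p_t.\]
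\end{enumerate}
\item Accept, and output a circuit for $\bar p=\frac1T\sum_{t<T}p_t$.
\end{enumerate}
\end{algorithm}

The vectors $w_t$ and $p_t$ are never written down. Bisection on $v$ gives our first theorem.

\begin{theorem}[Upper bound]\label{thm:upper}
For every symmetric cone $\K$, program \eqref{eq:program} can be solved to precision $\delta$ with $\tO(R\zeta/\delta^3)$ queries and $\poly(R,\zeta,1/\delta,\log(mn))$ other operations. Unless it reports infeasibility, the algorithm also outputs a circuit with $\tO(\zeta/\delta)$ queries. This circuit block-encodes, with normalization $O(1)$, a vector within distance $\delta$ of a $\delta$-solution.
\end{theorem}

The second theorem shows that $R$ is the right parameter for each individual cone.

\begin{theorem}[Lower bound]\label{thm:lower}
The following hold for every $\zeta\ge1$, even when $c=0$.
\begin{enumerate}
\item For every $\eta>0$ there are $\delta>0$ and $R_0$ such that, for every symmetric cone $\K$ with $R\ge R_0$, solving \eqref{eq:program} to precision $\delta$ requires at least $\zeta R^{1-\eta}$ queries.
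\item There is a constant $C$ such that, for all large $r$ and every symmetric cone with at least $r$ irreducible factors, solving \eqref{eq:program} to precision $(\ln r)^{-C}$ requires at least $\zeta r/(\ln r)^C$ queries.
\end{enumerate}
\end{theorem}

\section{Technical results}
Sections~\ref{sec:summary}--\ref{sec:final} prove Theorem~\ref{thm:upper}. Sections~\ref{sec:poly}--\ref{sec:product} prove Theorem~\ref{thm:lower}.

\subsection{Estimating a summary}\label{sec:summary}
\begin{lemma}\label{lem:summary}
Let $u$ be a real vector with a block encoding of normalization $1$, and partition its coordinates into $N$ parts. For $0<a<1/3$, one can estimate the norm of every part and the signed value of every singleton part, each to error $7a/\sqrt N$, with $(N/a)\polylog(N/a)$ calls.
\end{lemma}
\begin{proof}
Let $\nu_i$ be the norm of part $i$. We work in rounds $j=0,1,\dots$ for as long as $2^{-j}\ge a$. Initially all parts are active. We maintain that, in round $j$, the restriction $u'$ of $u$ to the active parts has norm at most $2^{-j}$.

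By Fact~\ref{fact:qsvt} we can block-encode $2^{j-1}u'$ with about $2^j$ calls. In the resulting state, an active part $i$ has probability $4^{j-1}\nu_i^2$. Fact~\ref{fact:mae} with $\epsilon=a2^j/(32N)$ gives estimates $q_i$ with $|q_i-\nu_i^2|\le a2^{-j}/(8N)$. The round costs $N/a$ calls, up to logarithms.

If $q_i\ge4^{-j}/(8N)$, then $|\sqrt{q_i}-\nu_i|\le|q_i-\nu_i^2|/\sqrt{q_i}\le a/\sqrt N$. In this case we output $\sqrt{q_i}$ and deactivate the part. Otherwise $\nu_i^2\le4^{-j-1}/N$, which maintains the invariant. Parts that are still active at the end have $\nu_i\le a/\sqrt N$, and for them we output $0$.

To find the signs, put $\theta=1/\sqrt N$ and repeat the procedure on $(u+\theta\one)/2$, where $\one$ is the indicator of the singletons. For a singleton we now have $\hat\nu=|u_i|\pm a\theta$ and an estimate of $|u_i+\theta|$ with error $2a\theta$. Choose the sign for which $|\pm\hat\nu+\theta|$ is closer to this estimate. The correct sign is within $3a\theta$ of it, and the two candidates differ by $2\min(\hat\nu,\theta)$. A wrong choice thus forces $\hat\nu\le3a\theta$, and then the error is at most $7a\theta$.
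\end{proof}

\subsection{A single iteration}
We first show that an approximate summary gives an approximate projection.

\begin{lemma}\label{lem:projection}
In Algorithm~\ref{alg:main}, $\norm{p_t-\Pi_\CC(w_t)}\le2/T$.
\end{lemma}
\begin{proof}
Let $\tilde w$ be the vector whose summary is the estimate and whose long blocks point in the same directions as those of $w_t$. For a zero block, choose any direction. Then $\norm{\tilde w-w_t}\le1/T$ and $\Pi_\CC(\tilde w)=D_t\tilde w+h_t$. Hence
\[
\norm{p_t-\Pi_\CC(w_t)}\le\norm{D_t(w_t-\tilde w)}+\norm{\Pi_\CC(\tilde w)-\Pi_\CC(w_t)}\le2/T.\qedhere
\]
\end{proof}

Next, we show that preparing an iterate takes time nearly linear in $T$.

\begin{lemma}\label{lem:history}
Suppose that the algorithm reaches iteration $t$. Then $(1;w_t)/Z$ can be block-encoded with normalization $1$ using $\tO(\zeta T)$ queries, for some number $1\le Z=O(1)$. On acceptance, the same holds for $(1;\bar p)/Z$ with a known normalization $O(1)$.
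\end{lemma}
\begin{proof}
Let $U=2\Pi_\VV-I$, an orthogonal matrix. The nonzero singular values of $[M\ \ {-I}]$ are at least $1$, so $U$ costs $\tO(\zeta)$ queries by Fact~\ref{fact:qsvt}. The update can be written as
\[
w_{s+1}=J_sw_s+g_s,\qquad J_s=\tfrac12\big(I+U(2D_s-I)\big),\qquad g_s=Uh_s ,
\]
where $\norm{J_s}\le1$. The algorithm has not rejected, so $\norm{w_s}\le7$ for $s<t$, and therefore $\norm{w_t}\le9$.

For $t\le s<2T$ redefine $J_s=I$ and $g_s=0$. The padded history $u=(w_{\min(s,t)})_{s=1}^{2T}$ then solves $Lu=g$, where
\[
L=I-\sum_{s=1}^{2T-1}|s+1\rangle\langle s|\otimes J_s,\qquad g=(g_0;\dots;g_{2T-1}).
\]
The sum is a nilpotent contraction, so $\norm{L^{-1}}\le2T$. Consequently the nonzero singular values of $B=[-g/\sqrt T\ \ L]$ are at least $1/(2T)$, and $\ker B$ is spanned by $z=(1;u/\sqrt T)$. All $D_s$ and $h_s$ are known, so $B$ has a block encoding with normalization $O(1)$ that calls $U$ a constant number of times.

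Apply the projector onto $\ker B$ to the first basis vector. This block-encodes $z/Z$, where $Z=\norm z^2=O(1)$, using $\tO(\zeta T)$ queries. Contracting the clock register with the uniform superposition over $T<s\le2T$ maps $z$ to $(1;w_t)$. For $t=T$, the vector $(1;\bar p)$ is likewise the image of $z$ under a known map that has a block encoding with normalization $O(1)$.
\end{proof}

We apply Lemma~\ref{lem:summary} to $(1;w_t)/Z$, with $a$ a small constant times $1/T$, and divide by the estimate of the first coordinate. This implements step 2(a) with $\tO(R\zeta T^2)$ queries.

\subsection{Final complexity and feasibility}\label{sec:final}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose that $w^*\in\CC\cap\VV$. The map $w\mapsto\frac12\big(w+U(2\Pi_\CC(w)-w)\big)$ is nonexpansive and fixes $w^*$. By Lemma~\ref{lem:projection}, each step of the algorithm differs from this map by at most $2/T$. Thus $\norm{w_t-w^*}\le\sqrt3+2$ and $\norm{w_t}<5.5$ for all $t\le T$. So the algorithm accepts whenever $\opt\le v$.

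Conversely, suppose that it accepts. Summing the updates gives $w_T/T+\bar p\in\VV$, so $\bar p$ is within $7/T$ of $\VV$. The average of the points $\Pi_\CC(w_t)$, $t<T$, is a point $(x;1;0;\theta)\in\CC$ within $2/T$ of $\bar p$. Since $\norm{[M\ \ {-I}]}\le\sqrt2$,
\[
\norm{(Ax-b;\ c^\top x-\theta)}\le9\sqrt2/T\le\delta/2 .
\]
In particular $c^\top x\le v+\delta/2$.

We run the test with $v=1$ and report infeasibility if it rejects. Otherwise, $O(\log(1/\delta))$ bisection steps find an accepted threshold $v\le\opt+\delta/2$. Its point $x$ is a $\delta$-solution. Lemma~\ref{lem:history} gives the output circuit, and amplitude estimation on that circuit gives $Z$ and $c^\top x$ to the required accuracy with $\tO(\zeta/\delta^2)$ queries.

Each test makes $\tO(R\zeta T^3)$ queries. The remaining operations are index arithmetic, lookups in a table of $O(RT)$ numbers, the gates in Facts~\ref{fact:qsvt} and~\ref{fact:mae}, and spectral decompositions in dimension $O(R)$.
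\end{proof}

\subsection{From algorithms to polynomials}\label{sec:poly}
For the lower bounds we use normalized norms. We put $\rms{x}^2=\norm{x}^2/d$ for a vector of length $d$, and $\rms{X}^2=\tr(X^*X)/k$ for a $k\times k$ matrix. For a tuple of matrices we average the squared norms. A linear system will consist of several groups of variables and equations. Each group has its normalized norm, and the squared norms of different groups are added. Rescaling a factor of a product cone does not change the cone, so these are Euclidean norms of the kind used in \eqref{eq:program}.

\begin{definition}
A \emph{$(t,\gamma,\Lambda)$-hard system} over $\K$, with $\Lambda\ge1$, consists of a random seed $S$, a random vector $\xi$ with $\rms\xi\le1$, and equations $\mathcal A_Su=\beta_S(\xi)$ with $\beta_S$ affine. The law of $\xi$ depends on $S$ and on a sign $\sigma$, while the law of $S$ does not depend on $\sigma$. We require:
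\begin{enumerate}
\item $\norm{\mathcal A_S}\le\Lambda$, and $\beta_S(\xi)$ has norm at most $\Lambda$ for all complex $\xi$ with $\rms\xi\le2$.
\item If $\sigma=1$, then with probability at least $0.99$ there is a solution $u\in\K$ of norm at most $\Lambda$.
\item If $\sigma=-1$, then with probability at least $0.99$ every $u\in\K$ has residual at least $\gamma$.
\item Every family of polynomials $P_S$ of degree at most $t$, bounded by $1$ on the real ball $\rms\xi\le1$, has \emph{advantage} $|\E_{\sigma=1}P_S(\xi)-\E_{\sigma=-1}P_S(\xi)|$ at most $0.1$.
\end{enumerate}
\end{definition}
Throughout, polynomials may depend on the seed in any measurable way.

\begin{lemma}\label{lem:polymethod}
If there is a $(t,\gamma,\Lambda)$-hard system over a cone contained in $\K$, then solving \eqref{eq:program} to precision $\delta<\gamma/(4\Lambda^2)$ requires at least $\zeta(t-8)/3$ queries.
\end{lemma}
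\begin{proof}
By Section~\ref{sec:jordan} we may assume that the system is over $\K$. Take $A=\mathcal A_S/(4\Lambda)$, $b=\beta_S(\xi)/(4\Lambda^2)$ and $c=0$. In the event of condition 2 the program is feasible. In the event of condition 3 it has no $\delta$-solution. So the probability that a solver reports infeasibility differs by at least $0.32$ between the two signs.

Let $X=M/\zeta$, padded to a square matrix, and use the block encoding
\[
O(\xi)=\begin{bmatrix}X&(I-XX^\top)^{1/2}\\ (I-X^\top X)^{1/2}&-X^\top\end{bmatrix}.
\]
For real $\xi$ it is orthogonal, with inverse $O(\xi)^\top$. On the complex ball $\rms\xi\le2$ we have $\norm X\le1/(2\zeta)$. There $O$ is holomorphic, and $\norm{O}\le1+\norm X+\norm X^2\le1+1/\zeta$.

The output probability of a $Q$-query algorithm is a matrix entry of a product of fixed contractions and $2Q$ oracle factors. It therefore extends holomorphically to this ball, with modulus at most $e^{2Q/\zeta}$. By Cauchy's estimate, its homogeneous part of degree $j$ is at most $2^{-j}e^{2Q/\zeta}$ on the unit ball. Truncating at degree $\lceil3Q/\zeta\rceil+7$ causes an error of at most $0.01$. The truncation is bounded by $1.01$ and has advantage at least $0.3$. By condition 4, its degree exceeds $t$.
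\end{proof}

\subsection{The nonnegative orthant}\label{sec:lp}
Let $r$ be large and let $2\le h\le6\ln\ln r$. Set
\[
\epsilon=20^{-h},\qquad K=\lceil C\epsilon^{-2}\ln r\rceil,\qquad L=\sqrt{4\ln r+20},
\]
where $C$ is a large absolute constant. Choose $d_\ell=K^\ell d_0$ so that $N=d_h$ lies in $[r/2,r]$. Since $K^h=r^{o(1)}$, we have $d_0\ge\sqrt r$.

A \emph{layer} maps $w\in\{\pm1\}^d$ to a random $u\in\{\pm1\}^{Kd}$. Its seed is a $Kd\times4d$ matrix $S$ of independent centered Gaussians of variance $1/(4d)$. It acts in two steps.
\begin{enumerate}
\item Choose $y\in\{\pm1\}^{d\times4}$ uniformly, subject to $y_{i1}y_{i2}y_{i3}y_{i4}=w_i$ for all $i$.
\item Choose the signs $u_j$ independently, with means $\sin((Sy)_j)$.
\end{enumerate}

\begin{lemma}[Degree reduction]\label{lem:lpdegree}
Let $Kd\le r$. Let $f_S$ be polynomials of degree at most $T$, where $T\ge1$, bounded by $1$ on $\{\pm1\}^{Kd}$. Put $\tau=LT$ and $g(w)=\E f_S(u)$, where the expectation includes the seed.
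\begin{enumerate}
\item If $T'\ge5\tau^{4/3}d^{-1/3}$, then $g$ is uniformly within $7e^{-T'/2}$ of a polynomial of degree at most $T'$.
\item If $\tau\le d^{1/8}$, then $g$ is uniformly within $O(d^{-3/8})$ of a constant.
\end{enumerate}
\end{lemma}
\begin{proof}
We may take $f_S$ multilinear, so that it is bounded by $1$ on the solid cube. Define the entire function $F(y)=\E_Sf_S(\sin(Sy))$, with the sine applied entrywise. We first show that
\begin{equation}\label{eq:type}
|F(y+iz)|\le e^{1+\tau\varrho}\qquad\text{for real $y,z$ with }\rms z\le\varrho\le2 .
\end{equation}
Put $\beta=Sz$. The function $s\mapsto f_S(\sin(Sy+s\beta))$ is bounded by $1$ on the real line. Its exponential type is at most the largest sum of at most $T$ of the numbers $|\beta_j|$. By the Phragm\'en--Lindel\"of principle, its modulus at $s=i$ is at most
\[
\exp\Big(TL\varrho+\sum_j(|\beta_j|-L\varrho)_+\Big).
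\]
The $\beta_j$ are independent Gaussians of variance at most $\varrho^2\le4$. By Cauchy--Schwarz,
\[
\E e^{(|\beta_j|-L\varrho)_+}\le1+\big(2e^8\cdot2e^{-L^2/2}\big)^{1/2}\le1+1/r .
\]
Multiplying over the at most $r$ values of $j$ gives \eqref{eq:type}.

The density of $y$ given $w$ is $\prod_i(1+w_iy_{i1}y_{i2}y_{i3}y_{i4})$. Hence
\[
g(w)=\sum_{I\subseteq[d]}\widehat F(I\times[4])\prod_{i\in I}w_i,
\]
where $\widehat F$ denotes Fourier coefficients on the Boolean cube. Let $|I|=j\ge1$. The coefficient $\widehat F(I\times[4])$ is an average, over real points, of the mixed partial derivative of $F$ in the $4j$ variables indexed by $I\times[4]$. Cauchy's estimate on the polydisc of radius $\varrho\sqrt{d/j}$ in these variables gives
\[
W_j:=\sum_{|I|=j}|\widehat F(I\times[4])|\le\Big(\frac{ed}j\Big)^je^{1+\tau\varrho}\Big(\frac j{d\varrho^2}\Big)^{2j}=e^{1+\tau\varrho}\Big(\frac{ej}{d\varrho^4}\Big)^j .
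\]
Choose $\varrho=(e^2j/d)^{1/4}<2$. If $j\ge5\tau^{4/3}d^{-1/3}$, then $\tau\varrho\le j/2$ and so $W_j\le e^{1-j/2}$. Summing over $j>T'$ proves part 1.

For part 2, use this bound when $j>d^{1/8}$. When $1\le j\le d^{1/8}$, choose $\varrho=1/\tau$, which gives $W_j\le e^2(ed^{-3/8})^j$.
\end{proof}

Start from $w^0=\sigma\one\in\{\pm1\}^{d_0}$ and apply $h$ layers with independent seeds $S_1,\dots,S_h$. Layer $\ell$ produces $y^\ell$ and then $w^\ell$. Let $\xi=w^h$.

\begin{proposition}\label{prop:lp}
Suppose that $p\le(5LK)^{-16}$ and $p^{(5/4)^{h-1}}\le1/r$. Then $\xi$ is the input of a $(pN,\epsilon,O(\sqrt h))$-hard system over $\R_+^r$, whose right-hand side is $5$-Lipschitz in $\xi$. The advantage is $o(1)$ even for polynomials that are bounded by $1$ only on $\{\pm1\}^N$.
\end{proposition}
\begin{proof}
\emph{Polynomials.} Put $p_\ell=p^{(5/4)^{h-\ell}}$ and $T_\ell=\max(p_\ell d_\ell,2\ln r)$. The first assumption on $p$ gives $5(LKp_\ell)^{4/3}\le p_\ell^{5/4}$. Together with $d_0\ge\sqrt r$, this implies $T_{\ell-1}\ge5(LT_\ell)^{4/3}d_{\ell-1}^{-1/3}$.

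For $\ell=h,\dots,2$, fix the earlier seeds and apply part 1 of Lemma~\ref{lem:lpdegree} to layer $\ell$. This replaces a polynomial of degree at most $T_\ell$ in $w^\ell$ by one of degree at most $T_{\ell-1}$ in $w^{\ell-1}$. The error is at most $7/r$ times the current bound on the polynomial. The second assumption gives $T_1=2\ln r$, so part 2 applies to the first layer. The expectation is thus within $o(1)$ of a number that does not depend on $\sigma$.

\emph{The system.} Let $D_\ell=(4\sqrt e/K)S_\ell^\top$. Given $y^\ell$, Gaussian integration by parts shows that $D_\ell w^\ell$ has mean $y^\ell$. Each coordinate of $D_\ell w^\ell-y^\ell$ is a sum of independent centered subgaussian terms, with total variance proxy $O(1/K)$. Also $\norm{S_\ell}\le3\sqrt{K/4}$, except with exponentially small probability \cite{Ver}. So with probability $1-o(1)$, for all $\ell$,
\begin{equation}\label{eq:good}
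\norm{D_\ell w^\ell-y^\ell}_\infty\le\epsilon\qquad\text{and}\qquad\rms{D_\ell x}\le5\rms x\ \text{ for all }x .
\end{equation}
If the second bound fails, we replace $D_\ell$ by $0$.

For layer $\ell$ we introduce nonnegative variables $\pi^\ell_{i,a}$, where $i\in[d_{\ell-1}]$ and $a\in\{\pm1\}^4$. We also introduce nonnegative vectors $e^\ell_+,e^\ell_-$ of length $4d_{\ell-1}$. Define the linear expressions
\[
\hat y^\ell_i=\sum_a\pi^\ell_{i,a}\,a,\qquad\hat w^{\ell-1}_i=\sum_a\pi^\ell_{i,a}\,a_1a_2a_3a_4,
\]
and put $\hat w^h=\xi$. The equations are
\[
\sum_a\pi^\ell_{i,a}=1,\qquad e_+^\ell+e_-^\ell=\one,\qquad\hat y^\ell=D_\ell\hat w^\ell+\epsilon(e_+^\ell-e_-^\ell),\qquad\hat w^0=\one .
\]
There are $24\sum_{\ell<h}d_\ell\le r$ variables, and condition 1 holds with $\Lambda=O(\sqrt h)$. If $\sigma=1$ and \eqref{eq:good} holds, point masses at the $y_i^\ell$ extend to a solution of norm $O(\sqrt h)$.

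\emph{Infeasibility.} Let $\pi\in\R_+^{16}$ have total mass within $\alpha$ of $1$, and let $\sum_a\pi_aa$ be within Euclidean distance $\beta$ of a vertex $a^*$. Then $\sum_a\pi_a(4-a^\top a^*)\le4\alpha+2\beta$, so the mass outside $a^*$ is at most $2\alpha+\beta$. Consequently $\sum_a\pi_aa_1a_2a_3a_4$ is within $5\alpha+2\beta$ of $a_1^*a_2^*a_3^*a_4^*$.

Now assume \eqref{eq:good}, take a nonnegative point with residual at most $\epsilon$, and let $\Delta_\ell=\rms{\hat w^\ell-w^\ell}$. Then $\rms{\hat y^\ell-y^\ell}\le5\Delta_\ell+4\epsilon$. The previous paragraph gives
\[
\Delta_{\ell-1}\le5\epsilon+4\rms{\hat y^\ell-y^\ell}\le20\Delta_\ell+21\epsilon .
\]
Since $\Delta_h=0$, we get $\Delta_0<21/19$. If $\sigma=-1$, the last equation forces $\Delta_0\ge2-\epsilon$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 2]
The cone contains $\R_+^r$. Take $h=1+\lceil\log_{5/4}\ln r\rceil$ and $p=(5LK)^{-16}$. Both $p$ and $\epsilon$ are inverse polylogarithmic in $r$. Apply Proposition~\ref{prop:lp} and Lemma~\ref{lem:polymethod}.
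\end{proof}

For fixed $\eta\in(0,1)$ we can instead take $p=r^{-\eta}$ and $h=1+\lceil\log_{5/4}(1/\eta)\rceil$. This gives a hard system of degree at least $r^{1-\eta}/2$, with constant $\gamma$ and $\Lambda$.

\subsection{The semidefinite cone}\label{sec:sdp}
Fix $\eta\in(0,1)$ and an odd integer $s$ such that $a=(s^2-1)/2\ge400/\eta$. In this subsection constants may depend on $\eta$, and $k$ is sufficiently large. We view the space $\mathbb M_k$ of complex $k\times k$ matrices as a real Euclidean space, with $\ip XY=\operatorname{Re}\tr(X^*Y)/k$.

A \emph{layer of order $k$} takes a unit vector $y$ in a Euclidean space of dimension $2k^2$. Its seed is a uniformly random linear isometry $S$ from this space onto $\mathbb M_k$. It sets $H=Sy$, draws independent Haar unitaries $U_i$ and $V_i$, and outputs
\[
(U_1,\dots,U_a,Z,V_1,\dots,V_a),\qquad\text{where}\quad U_1\cdots U_a\,Z\,V_1\cdots V_a=H .
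\]
The output is a unit vector in dimension $2(sk)^2$, so it can be passed to a layer of order $sk$. The analysis has three ingredients: outputs are spread over the sphere, bounded polynomials have little weight on representations of large charge, and representations of small charge span few dimensions.

\begin{lemma}[Spread]\label{lem:spread}
Fix $y$, draw the seed, and let $x,x'$ be two outputs that are independent given the seed. Then $(\E|\ip x{x'}|^j)^{1/j}=O(\sqrt j/k)$ for all $j\ge1$.
\end{lemma}
\begin{proof}
The inner product is an average of terms distributed as $\ip{H}{UHV}$. Here $U,V$ are Haar unitaries, and $H$ is either $I$ or an independent uniform unit vector.

Write $H=H_1+H_2$, where $H_1$ is obtained by capping the singular values at $3$. Then $\rms{H_2}$ is the distance from $H$ to the operator-norm ball of radius $3$. It is a $1$-Lipschitz function with median $0$, so its $L^j$ norm is $O(\sqrt j/k)$. The function $U\mapsto\ip{H_1}{UH_1V}$ has mean zero and is $3/\sqrt k$-Lipschitz in the Frobenius norm, so it obeys the same bound. Finally, $|\ip H{UHV}|\le|\ip{H_1}{UH_1V}|+2\rms{H_2}$.
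\end{proof}

Set $\vartheta=k^{-\eta/40}$. Define the \emph{charge} of a highest weight $\lambda$ by
\[
\chi(\lambda)=\max\Big\{\Big|\sum_{i\in I}\lambda_i\Big|:\ I\subseteq[k],\ |I|\le\vartheta^2k\Big\}.
\]
Dual representations have the same charge. The group $U(k)\times U(k)$ acts on the unit sphere of $\mathbb M_k$ by left and right multiplication. For an irreducible representation $\pi=(\lambda,\lambda')$, put
\[
\chi_\pi=\max(\chi(\lambda),\chi(\lambda')),\qquad D_\pi=\max(d_\lambda,d_{\lambda'}).
\]
We write $f_\pi$ for the $\pi$-isotypic component of a function $f$ on the sphere, and $\HH_{j,\pi}$ for the $\pi$-isotypic subspace of $\HH_j$.

\begin{lemma}[Large charges are suppressed]\label{lem:charge}
Let $P$ be a polynomial of degree at most $T$ that is bounded by $1$ on the unit sphere of the output space. Let $f(H)=\E[P\mid H]$. If $\chi_\pi\ge1$, then
\[
\norm{f_\pi}_{L^2}\le D_\pi^{1/2}\,(5\vartheta T/\chi_\pi)^{a\chi_\pi}.
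\]
\end{lemma}
\begin{proof}
By symmetry we may assume that $\chi_\pi=\chi(\lambda)$. Fix a unit vector $Z$ and a unitary $V$. Let $\Phi(U)=\Phi(U,Z,V)$ be the average of $P$ over unitary factors with $U_1\cdots U_a=U$ and $V_1\cdots V_a=V$. The factors of $U$ can be written as $U_i=W_{i-1}W_i^{-1}$, where $W_0=U$, $W_a=I$, and the other $W_i$ are independent Haar unitaries.

Let $\Pi$ be an orthogonal projector of rank $1\le\rho\le\vartheta^2k$. Define $\theta_0=\arcsin\sqrt{\rho/k}\le\pi\vartheta/2$. We deform the factors to
\[
U_i(\theta,\varphi_i)=W_{i-1}\Big(\frac{\sin\theta}{\sin\theta_0}\,e^{i\varphi_i}\,\Pi+\frac{\cos\theta}{\cos\theta_0}\,(I-\Pi)\Big)W_i^{-1}.
\]
Each deformed factor still has normalized norm $1$. For an integer $q\ne0$, let $\psi(\theta)$ be the expectation of
\[
e^{-iq(\varphi_1+\dots+\varphi_a)}\,P\big(U_1(\theta,\varphi_1),\dots,U_a(\theta,\varphi_a),Z,V_1,\dots,V_a\big),
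\]
with independent uniform angles $\varphi_i$. Then $\psi$ is a trigonometric polynomial of degree at most $T$, bounded by $1$. Every factor $e^{\pm i\varphi_i}$ in $P$ comes with a factor $\sin\theta$. Hence $\psi$ vanishes to order at least $a|q|$ at $0$. Bernstein's inequality and Taylor's theorem give
\begin{equation}\label{eq:bernstein}
|\psi(\theta_0)|\le\frac{(T\theta_0)^{a|q|}}{(a|q|)!}\le(5\vartheta T/|q|)^{a|q|}.
\end{equation}

At $\theta=\theta_0$, the deformation amounts to replacing $W_i$ by $W_ie^{i(\varphi_{i+1}+\dots+\varphi_a)\Pi}$. This preserves the law of $W_1,\dots,W_{a-1}$. So $\psi(\theta_0)$ is the $q$th Fourier coefficient of $\varphi\mapsto\Phi(Ue^{i\varphi\Pi})$. Denote this coefficient by $(E_{\Pi,q}\Phi)(U)$. The operator $E_{\Pi,q}$ is an orthogonal projector on $L^2(U(k))$.

Choose $\rho=|I|$ for a set $I$ attaining $\chi(\lambda)$. Average $E_{\Pi,q}$ over uniformly random projectors of rank $\rho$. By Schur's lemma, the average is a nonnegative scalar on each Peter--Weyl component. On the component of $\lambda$, this scalar is at least $1/d_\lambda$ for one of $q=\pm\chi(\lambda)$, because a highest weight vector has frequency $\sum_{i\in I}\lambda_i$. Therefore the $\lambda$-component of $\Phi$ satisfies
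\[
\norm{\Phi_\lambda}_{L^2}^2\le d_\lambda\,\E_\Pi\norm{E_{\Pi,q}\Phi}_{L^2}^2\le d_\lambda(5\vartheta T/\chi_\pi)^{2a\chi_\pi},
\]
where we used \eqref{eq:bernstein}.

Finally, $f(gH)=\E_{U,V}\Phi(gU,U^{-1}HV^{-1},V)$ for every unitary $g$. So the left $\lambda$-component of $f$ is $\E[\Phi_\lambda(U,Z,V)\mid H]$. When $H$ is uniform, $U$, $Z$ and $V$ are independent. Jensen's inequality now bounds the norm of this component, and $f_\pi$ is an orthogonal projection of it.
\end{proof}

\begin{lemma}[Small charges span few dimensions]\label{lem:count}
At most $16^j$ representations $\pi$ occur in $\HH_j$. Each of them satisfies
\[
D_\pi\le k^{2\chi_\pi}(e/\vartheta^2)^j\qquad\text{and}\qquad\dim\HH_{j,\pi}\le2^jD_\pi^4 .
\]
\end{lemma}
\begin{proof}
A weight $\lambda$ that occurs in polynomials of degree at most $j$ has $\sum_i|\lambda_i|\le j$. There are at most $2^j$ partitions of size at most $j$, and $\pi$ is determined by four of them.

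Consider the columns of $\lambda^+$. Those of height at most $\vartheta^2k$ contain at most $\chi(\lambda)$ boxes in total, and for them we use $\binom kh\le k^h$. For taller columns we use $\binom kh\le(e/\vartheta^2)^h$. The same argument applies to $\lambda^-$. The dimension bounds of Section~\ref{sec:harmonic} now give the bound on $D_\pi$.

The multiplicity of $\pi$ is at most the dimension of the space of equivariant polynomial maps of degree at most $j$ from $\mathbb M_k$ to the dual of $\pi$. By the singular value decomposition, such a map is determined by its restriction to real diagonal matrices. By equivariance under permutations, that restriction is determined by the coefficients of the monomials with nonincreasing exponents. There are at most $2^j$ such monomials. So the multiplicity is at most $2^j\dim\pi$, and $\dim\pi\le D_\pi^2$.
\end{proof}

\begin{lemma}[Degree reduction]\label{lem:sdpdegree}
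Apply to a unit vector $y$ a layer of order $k/s$ and then a layer of order $k$. Let $P$ be a polynomial in the final output, depending on both seeds. Suppose it has degree at most $T\le k^{2-\eta}$ and is bounded by $1$ on the unit sphere. Then $\E P$, as a function of $y$, is uniformly within $k^{-\eta/20}$ of a polynomial of degree at most $T'=Tk^{-\eta/100}$.
\end{lemma}
\begin{proof}
Let $S'$ and $S$ be the first and second seeds, and let $x$ be the output of the first layer. For the second layer put $f(H)=\E[P\mid H]$. This is a polynomial of degree at most $T$, depending on both seeds, and $\E P=\E f(Sx)$. Write $f=\sum_{j\le T}f_j$ with $f_j\in\HH_j$.

For fixed seeds and unitaries, $x$ is an affine function of $y$. So the terms with $j\le T'$ contribute a polynomial in $y$ of degree at most $T'$. It remains to bound the terms with $j>T'$.

Fix $y$ and $S'$. Let $\nu_j$ be the harmonic of degree $j$ that represents integration against the law of $x$. Then $\norm{\nu_j}_{L^2}^2=(\dim\HH_j)\,\E G_j(\ip x{x'})$. Since $\HH_j$ is irreducible, the projection of the rotated harmonic $S\nu_j$ onto $\HH_{j,\pi}$ has expected squared norm
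\[
(\dim\HH_{j,\pi})\,\E G_j(\ip x{x'}).
\]
We now average over $S'$ as well. By \eqref{eq:laplace} and Lemma~\ref{lem:spread},
\[
\E G_j(\ip x{x'})\le\E(|\ip x{x'}|+|\omega|)^j\le(C\sqrt j/k)^j\le(Ck^{-\eta/2})^j .
\]
Let $b_\pi$ be the supremum of $\norm{f_\pi}_{L^2}$ over both seeds. Cauchy--Schwarz in each $\HH_{j,\pi}$ gives
\begin{equation}\label{eq:sumpi}
|\E f_j(Sx)|\le(Ck^{-\eta/4})^j\sum_\pi b_\pi(\dim\HH_{j,\pi})^{1/2}.
\end{equation}

We always have $b_\pi\le1$. By Lemmas~\ref{lem:charge} and~\ref{lem:count}, and since $\vartheta^{-5}=k^{\eta/8}$, each summand is at most
\[
(Ck^{\eta/8})^j\,k^{5\chi_\pi}\min\{1,(5\vartheta T/\chi_\pi)^{a\chi_\pi}\},
\]
where the minimum is read as $1$ when $\chi_\pi=0$. Let $\chi_0=5T\sqrt\vartheta$. If $\chi_\pi>\chi_0$, the minimum is at most $\vartheta^{a\chi_\pi/2}\le k^{-5\chi_\pi}$, by the choice of $a$. Every summand is therefore at most $(Ck^{\eta/8})^jk^{5\chi_0}$, and there are at most $16^j$ summands.

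Thus \eqref{eq:sumpi} is at most $(Ck^{-\eta/8})^jk^{5\chi_0}$. For $j>T'$ and large $k$ we have $5\chi_0=25T'k^{-\eta/400}\le\eta j/40$. The total error is at most $\sum_{j\ge1}(Ck^{-\eta/10})^j\le k^{-\eta/20}$.
\end{proof}

We now stack the layers and show that a semidefinite system can undo them.

\begin{proposition}\label{prop:sdp}
For all large $k$ there are a random seed, a random unit vector $\xi$ encoding a sign $\sigma$, and a linear system over a cone contained in the real PSD cone of order $k-1$. The system satisfies condition 1 of a hard system with $\Lambda=O(1)$. It comes with a linear functional $\hat\sigma$ of norm $O(1)$, and the following hold.
\begin{enumerate}
\item Polynomials of degree at most $k^{2-2\eta}$ that are bounded by $1$ on the unit sphere have advantage at most $k^{-\eta/25}$.
\item Except with probability $e^{-\Omega(k)}$, the system has a solution of norm $O(1)$ with $\hat\sigma=\sigma$. On the same event, for every $\kappa>0$, every point of the cone with residual $\varrho$ satisfies $|\hat\sigma-\sigma|\le\kappa+C_\kappa\varrho$. The constant $C_\kappa$ depends only on $\kappa$ and $\eta$.
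\end{enumerate}
\end{proposition}
\begin{proof}
Start from $\sigma I\in\mathbb M_{k_0}$, where $k_0$ is a sufficiently small constant multiple of $k$. Apply $2\lceil200/\eta\rceil$ layers with independent seeds, and let $\xi$ be the last output. All layers have order $\Theta(k)$.

Apply Lemma~\ref{lem:sdpdegree} to the pairs of layers, from last to first, each time fixing the earlier seeds. The degree starts below $k_0^{2-\eta}$ and drops by a factor of at least $k_0^{\eta/100}$ each time. It therefore ends below $1$. The total error is $O(k^{-\eta/20})$, which proves part 1.

For part 2, assume that the matrix $H$ of every layer has operator norm at most $3$. This fails with probability $e^{-\Omega(k)}$. To undo a layer, we multiply $Z$ by the $2a$ unitaries, one at a time, and then apply $S^{-1}$. Up to taking adjoints, each multiplication has the form $Y\mapsto UY$ with $\norm Y\le3$. We represent it by a Hermitian PSD variable $\Gamma$ whose intended value is
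\[
\begin{bmatrix}I&U&UY\\U^*&I&Y\\Y^*U^*&Y^*&9I\end{bmatrix}.
\]
This matrix is PSD, since it is the Gram matrix of $(I,U,UY)$ with $9I-Y^*Y$ added to the last block.

The equations fix the diagonal blocks. They also set $\Gamma_{12}$ and $\Gamma_{23}$ equal to the two operands. Each operand is a known real-linear function, of norm $O(1)$, of either $\xi$ or the block $\Gamma_{13}$ of an earlier multiplication. We let $\hat\sigma$ be the inner product of the final decoded matrix with $I$. There are $O(1)$ matrix variables, of total real order $O(k_0)\le k-1$. The intended values form the required solution.

Suppose now that $\Gamma\succeq0$, and that all its blocks other than $\Gamma_{13}$ and $\Gamma_{31}$ are within normalized distance $\Delta\le1$ of their intended values. With $U$ the true unitary, put
\[
E=\Gamma_{11}-U\Gamma_{21}-\Gamma_{12}U^*+U\Gamma_{22}U^*,\qquad X=\Gamma_{13}-U\Gamma_{23}.
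\]
Then $\rms E\le4\Delta$ and $\begin{bmatrix}E&X\\X^*&\Gamma_{33}\end{bmatrix}\succeq0$. Hence $X=E^{1/2}J\,\Gamma_{33}^{1/2}$ for a contraction $J$. H\"older's inequality gives $\rms X^2\le\rms E\,\rms{\Gamma_{33}}\le40\Delta$, and so
\[
\rms{\Gamma_{13}-UY}\le8\sqrt\Delta .
\]
Induction over the $O(1)$ multiplications shows that $|\hat\sigma-\sigma|\le\kappa$ whenever $\varrho$ is below a positive constant depending on $\kappa$ and $\eta$. For larger $\varrho$, the inequality $\rms{\Gamma_{13}}^2\le\rms{\Gamma_{11}}\,\rms{\Gamma_{33}}$ gives $|\hat\sigma|\le3(1+\varrho)$. Together these bounds prove part 2.
\end{proof}

Adding the equation $\hat\sigma=1$ gives a hard system over the PSD cone of order $k$. It has degree $k^{2-2\eta}$ and constant $\gamma$ and $\Lambda$.

\subsection{Arbitrary symmetric cones}\label{sec:product}
\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 1]
By Lemma~\ref{lem:polymethod}, it suffices to find, for each small fixed $\eta$, a hard system of degree $R^{1-O(\eta)}$ with constant $\gamma$ and $\Lambda$.

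Group the factors of $\K$ by rank into dyadic ranges. Some group consists of $B$ factors of rank at least $k$, where $Bk^2=\Omega(R/\log R)$. If $k\le R^\eta$, use the system of Section~\ref{sec:lp} over $\R_+^B$. If $B\le R^\eta$, use the system of Section~\ref{sec:sdp} over one factor. We may therefore assume that $k,B\ge R^\eta$.

The cone $\K$ contains the product of $\R_+^B$ with $B$ real PSD cones of order $k-1$. Put $t=\lfloor k^{2-2\eta}\rfloor$ and $p=k^{-\eta/100}$, so that $p\le B^{-\eta^2/100}$. Proposition~\ref{prop:lp} applies with $r=B$, this value of $p$, and a constant $h$. It encodes $\sigma$ as a string $w\in\{\pm1\}^N$, where $B/2\le N\le B$.

Encode each bit $w_i$ independently as a vector $\xi_i$, using Proposition~\ref{prop:sdp}. Take the $N$ semidefinite systems together with the linear system, and in the latter replace $w_i$ by the functional $\hat\sigma_i$. Squared norms are averaged over the $N$ copies.

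Conditions 1 and 2 hold with $\Lambda=O(1)$, since $Ne^{-\Omega(k)}=o(1)$. For condition 3, take a point with residual $\varrho$. It satisfies $\rms{\hat\sigma-w}\le\kappa+C_\kappa\varrho$. Its orthant part thus has residual at most $\varrho+5(\kappa+C_\kappa\varrho)$ in the original linear system. Taking $\kappa=\epsilon/10$ shows that $\varrho=\Omega(1)$ when $\sigma=-1$.

It remains to prove condition 4 for the degree $T=pNt/2=R^{1-O(\eta)}$. Let $\mu_i^\pm$ be the two laws of $\xi_i$ given its seed. Let $\epsilon_i\le1$ be the norm of $(\mu_i^+-\mu_i^-)/2$ as a functional on polynomials of degree at most $t$, with the supremum norm on the sphere. The $\epsilon_i$ are independent, and Proposition~\ref{prop:sdp} gives $\E\epsilon_i\le p^4$. By the Hahn--Banach and Riesz theorems,
\[
(\mu_i^+-\mu_i^-)/2=\alpha_i+\beta_i ,
\]
where $\alpha_i$ and $\beta_i$ are signed measures on the sphere with total variation at most $\epsilon_i$ and $2$ respectively, and $\beta_i$ annihilates all polynomials of degree at most $t$.

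Let $P$ have degree at most $T$ and be bounded by $1$. Fix the seed of the linear system, and let $g(w)=\E[P\mid w]$. For $|I|=j$, the Fourier coefficient $\widehat g(I)$ is the seed average of the integral of $P$ against
\[
\bigotimes_{i\in I}(\alpha_i+\beta_i)\ \otimes\ \bigotimes_{i\notin I}(\mu_i^++\mu_i^-)/2 .
\]
Expand the first product. A term with more than $T/t=pN/2$ factors $\beta_i$ vanishes, because each monomial of $P$ has degree at most $t$ in one of the corresponding blocks. For $j>pN$, every other term has at least $j/2$ factors $\alpha_i$. Hence $|\widehat g(I)|\le3^jp^{2j}$, and
\[
\sum_{|I|>pN}|\widehat g(I)|\le\sum_{j>pN}\Big(\frac{eN}j\Big)^j3^jp^{2j}\le\sum_{j\ge1}(3ep)^j=o(1).
\]
So $g$ is uniformly within $o(1)$ of a polynomial of degree at most $pN$. By Proposition~\ref{prop:lp}, its advantage is $o(1)$.
\end{proof}

\section{Exponential speedups and Support-Vector Machines}
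\subsection{Comparison with classical algorithms}
For SOCP, the quantum query complexity is determined by the number of cones. The classical query complexity can be almost linear in the dimension, even for one cone.

\begin{theorem}\label{thm:classical}
For every $\eta>0$ there is a family of SOCPs with one cone, $O(1)$ nonzero entries in each row and column, and $\delta=\Theta(1/\log n)$, with the following property. Given entry access, a quantum algorithm solves them in time $\polylog n$. Every randomized algorithm needs $\Omega(n^{1-\eta})$ entry queries, even if it knows the absolute values of all entries.

Moreover, suppose that the block encoding is given as a circuit and that $r$, $\zeta$ and $1/\delta$ are polynomially bounded. Then solving an SOCP takes quantum polynomial time and is BQP-hard.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. For hardness, let $W=W_L\cdots W_1$ be a circuit on $\nu$ qubits made of Hadamard gates, Toffoli gates and diagonal sign matrices. Let $e_0$ be the first basis vector and $\theta=(2L+2)^{-1/2}$. Over the single Lorentz cone of vectors $(x_0;z_0;\dots;z_L)$, consider
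\[
\min\ e_0^\top z_L\qquad\text{subject to}\qquad z_0=\theta e_0,\quad z_j=W_jz_{j-1}\ \ (1\le j\le L).
\]
Taking $x_0=1/\sqrt2$ gives a feasible point of norm $1$. After dividing the data by $4$, the program has the form \eqref{eq:program}. It is sparse, so it has a block encoding with $\zeta=O(1)$.

Every $\delta$-solution satisfies $\norm{z_L-\theta We_0}\le4\delta\sqrt{L+1}$. Solving the program therefore estimates $e_0^\top We_0$ to error $O(\delta L)$. For a small constant error, this is BQP-hard.

Now take $W=H^{\otimes\nu}Z_1H^{\otimes\nu}\cdots Z_qH^{\otimes\nu}$, where $q>1/\eta$ is fixed, $H$ is the Hadamard gate, and the $Z_i$ are unknown diagonal sign matrices. Bansal and Sinha \cite{BSi} prove that distinguishing $e_0^\top We_0\ge2^{-5q}$ from $|e_0^\top We_0|\le2^{-5q-1}$ takes $2^{\nu(1-1/q)}/\poly(\nu)$ randomized queries to the signs. Here $L=O(\nu)$ and $n=O(\nu2^\nu)$. Each entry of the program reveals at most one sign, and the absolute values of the entries are fixed.
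\end{proof}

Since the absolute values are known, the classical bound also holds with the length-squared sampling access used by quantum-inspired algorithms.

\subsection{Support vector machines}
The soft-margin SVM with $m$ examples is an SOCP with $m+O(1)$ cones \cite{KPS}. After scaling to \eqref{eq:program}, Theorem~\ref{thm:upper} solves it with $\tO(m\zeta/\delta^3)$ queries. The number of features enters only through $\zeta$ and the scaled precision $\delta$. For the least-squares SVM the bound is $\tO(\zeta/\delta^3)$.

The theorem also covers models between these two that are not linear systems. For feature matrices $X_1,\dots,X_g$, labels $y$ and weights $\lambda_j\ge0$, consider
\[
\min_w\ \Big\lVert\sum_{j=1}^gX_jw_j-y\Big\rVert+\sum_{j=1}^g\lambda_j\norm{w_j}.
\]
This is a least-squares form of multiple kernel learning \cite{BLJ}, whose regularizer selects a subset of the feature maps. It is an SOCP with $g+1$ cones. It therefore costs $\tO(g\zeta/\delta^3)$ queries, with no further dependence on the number of examples or features. The same bound holds for minimizing the largest root-mean-square error over $g$ groups of examples.

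Theorem~\ref{thm:lower} is a worst-case statement about a cone, and its hard instances are not themselves SVMs. It does show that a general SOCP solver must pay almost linearly in the number of cones. A soft-margin algorithm whose cost is a smaller power of $m$ must use more than the conic form of the problem.

\begin{thebibliography}{99}\small
\bibitem{vA} J. van Apeldoorn. Quantum probability oracles \& multidimensional amplitude estimation. In \emph{TQC}, 2021.
\bibitem{ACGN} J. van Apeldoorn, A. Cornelissen, A. Gily\'en, and G. Nannicini. Quantum tomography using state-preparation unitaries. In \emph{SODA}, 2023.
\bibitem{AGGW} J. van Apeldoorn, A. Gily\'en, S. Gribling, and R. de Wolf. Quantum SDP-solvers: better upper and lower bounds. In \emph{FOCS}, 2017.
\bibitem{AH} K. Atkinson and W. Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.
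\bibitem{ANTZ} B. Augustino, G. Nannicini, T. Terlaky, and L. F. Zuluaga. Quantum interior point methods for semidefinite optimization. \emph{Quantum}, 7:1110, 2023.
\bibitem{BLJ} F. Bach, G. Lanckriet, and M. Jordan. Multiple kernel learning, conic duality, and the SMO algorithm. In \emph{ICML}, 2004.
\bibitem{BSi} N. Bansal and M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. In \emph{STOC}, 2021.
\bibitem{BBCMW} R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. \emph{J. ACM}, 48(4):778--797, 2001.
\bibitem{BS} F. G. S. L. Brand\~ao and K. M. Svore. Quantum speed-ups for solving semidefinite programs. In \emph{FOCS}, 2017.
\bibitem{BT} M. Bun and J. Thaler. A nearly optimal lower bound on the approximate degree of $\mathrm{AC}^0$. In \emph{FOCS}, 2017.
\bibitem{Dal} A. M. Dalzell. A shortcut to an optimal quantum linear system solver. arXiv:2406.12086, 2024.
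\bibitem{DCS} A. M. Dalzell et al. End-to-end resource analysis for quantum interior-point methods and portfolio optimization. \emph{PRX Quantum}, 4:040325, 2023.
\bibitem{FK} J. Faraut and A. Kor\'anyi. \emph{Analysis on Symmetric Cones}. Oxford University Press, 1994.
\bibitem{GDM} M. I. Franco Garrido, A. M. Dalzell, and S. McArdle. Quantum and classical algorithms for SOCP based on the multiplicative weights update method. arXiv:2507.14127, 2025.
\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe. Quantum singular value transformation and beyond. In \emph{STOC}, 2019.
\bibitem{GW} R. Goodman and N. R. Wallach. \emph{Symmetry, Representations, and Invariants}. Springer, 2009.
\bibitem{HHL} A. W. Harrow, A. Hassidim, and S. Lloyd. Quantum algorithm for linear systems of equations. \emph{Phys. Rev. Lett.}, 103:150502, 2009.
\bibitem{KP} I. Kerenidis and A. Prakash. A quantum interior point method for LPs and SDPs. \emph{ACM Trans. Quantum Comput.}, 1(1), 2020.
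\bibitem{KPS} I. Kerenidis, A. Prakash, and D. Szil\'agyi. Quantum algorithms for second-order cone programming and support vector machines. \emph{Quantum}, 5:427, 2021.
\bibitem{Kil} J. Kilian. Founding cryptography on oblivious transfer. In \emph{STOC}, 1988.
\bibitem{LM} P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.}, 16(6):964--979, 1979.
\bibitem{Mec} E. S. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{SCS} B. O'Donoghue, E. Chu, N. Parikh, and S. Boyd. Conic optimization via operator splitting and homogeneous self-dual embedding. \emph{J. Optim. Theory Appl.}, 169(3):1042--1068, 2016.
\bibitem{QSOCO} \emph{Quantum Interior Point Methods for Second-Order Cone Optimization Problems}. Preprint, arXiv:2612.29163, 2026.
\bibitem{RR} A. Rahimi and B. Recht. Random features for large-scale kernel machines. In \emph{NIPS}, 2007.
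\bibitem{RML} P. Rebentrost, M. Mohseni, and S. Lloyd. Quantum support vector machine for big data classification. \emph{Phys. Rev. Lett.}, 113:130503, 2014.
\bibitem{She} A. A. Sherstov. Strong direct product theorems for quantum communication and query complexity. \emph{SIAM J. Comput.}, 41(5):1122--1165, 2012.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}
\end{document}
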